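# A Square-Root Law for Monotone Decision Tree Interpretations under Independent Features

Claude

*Autonomous unpublished manuscript*

Experts who audit a blackbox model through an extracted decision tree look for places where a risk factor appears to lower the predicted risk. We ask whether such patterns can be kept out of the tree when the blackbox has none, that is, when it is monotone. We construct a monotone blackbox on $d$ independent fair binary or Gaussian features, with a rare high-risk class, whose exact greedy tree reaches precision and recall $1-o(1)$ at depth $O(\log^3 d)$. Yet every monotone tree with $\exp(o(d/\log d))$ leaves errs asymptotically at least as often as the rule that labels everyone low risk. We then determine how much fidelity must be given up to avoid such a blowup. Suppose that the features are independent, the blackbox is monotone, and some tree of depth $D$ has error $\epsilon=2^{-\Theta(D)}$. Then some monotone tree of depth $2^{O(\sqrt{D\log D})}$ has error at most $\epsilon^{1/2-o(1)}$, whereas error $\epsilon^{1/2+\eta}$ can require depth $2^{\Omega(D)}$ for every fixed $\eta>0$.

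*Key words:* interpretability, model extraction, decision trees, monotonicity, lower bounds

## 1. Introduction

A decision tree extracted from a blackbox model lets a domain expert inspect how that model makes predictions. Bastani, Bastani, and Kim (henceforth BBK) give an extraction algorithm with two guarantees. For binary features and under a gap condition, a tree of full depth recovers the blackbox. For continuous features and under a uniqueness condition, a tree of fixed depth converges to the exact greedy tree. They argue that conclusions drawn from a tree of high fidelity carry over to the bl ackbox.

The main conclusion in their case study concerns the direction of an effect. Physicians found a subtree in which additional diagnoses lowered the predicted risk of diabetes, and BBK confirmed the pattern in the data. Ideally, no such check would be needed. If the blackbox never lowers its prediction when a risk factor is added, then neither should the tree. A tree that equals the blackbox has this property, but it may have $2^d$ leaves. We study whether the property can be retained by the much smaller trees that suffice for high fidelity.

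### 1.1. Contributions

We measure error as the probability of disagreeing with the blackbox.

**Lower bound.** For every $\eta>0$, we construct a monotone blackbox on $d$ fair binary or standard Gaussian features that labels a fraction $(1-o(1))p$ of inputs high risk, where $p=d^{-\Theta(1)}$. A tree of polynomial size has error at most $p^{2-\eta}$, and so does the exact greedy tree of polylogarithmic depth. A monotone tree needs $\exp(\Omega(d/\log d))$ leaves to reach error $p/2$ (Theorem 1). The bound concerns representation, so it applies to every extraction algorithm and sample size.

**Upper bound.** The exponent 2 in this example is optimal. Under any product distribution, a depth-$D$ tree with error $\epsilon=2^{-\Theta(D)}$ for a monotone blackbox can be replaced by a monotone tree of depth $2^{o(D)}$ and error at most $\epsilon^{1/2-o(1)}$ (Theorem 2). One ingredient may be of separate interest. If a partial Boolean function has short positive certificates for its ones and short negative certificates for its zeros, and every two opposing certificates share a variable, then it extends to a monotone function with a shallow decision tree (Lemma 2).

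### 1.2. Related Work

**Tree extraction.** BBK and Zhou et al. (2018) control the sampling error of an extracted tree. Our obstruction is present with no sampling error. For monotone targets, Blanc et al. (2020) show that greedy trees of quasi-polynomial size match the best small tree up to a constant additive error. Their output need not be monotone. Our analysis of the greedy tree follows theirs in using an inequality of O'Donnell et al. (2005). To reach very small errors, we combine it with the square-root potential of Kearns and Mansour (1999).

**Monotone approximation.** Monotone trees are a standard modeling tool (Ben-David 1995, Potharst and Feelders 2002). The closest theoretical work is by Blais et al. (2014). Negations never shorten an exact DNF formula for a monotone function (Quine 1954), but Blais et al. show that they can shorten an approximate one. Their separations in size and width are polynomial. Theorem 1 gives an exponential separation at inverse-polynomial error (Remark 1), even though the nonmonotone approximator is only a decision tree and the monotone one is allowed a much larger error.

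Friedgut's (1998) junta theorem and recent proofs of his DNF conjecture (Liu and Meng 2026, Filmus and Minzer 2026) also yield monotone approximators. They address functions of small influence at a fixed error. We know of no earlier depth bound of $2^{o(D)}$ at errors that are exponentially small in $D$.

**Techniques.** Our example uses random terms in the style of Talagrand (1996). The closure operation in Appendix B.1 resembles the fingerprints of the container method (Balogh et al. 2015, Saxton and Thomason 2015). Revealing frequently queried variables to make two computations nearly independent is an idea from Impagliazzo and Rudich (1989) and Barak and Mahmoody-Ghidary (2009). Smyth (2002) builds approximate decision trees from short certificates, without a monotonicity requirement.

## 2. Problem Formulation

Inputs are drawn from a distribution $\mathcal P$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subseteq\mathbb R^d$. The blackbox is a measurable function $f:\mathcal X\to\{0,1\}$, where 1 means high risk. We write $\mathrm{err}(g)=\Pr[g(x)\ne f(x)]$ and $[k]=\{1,\dots,k\}$.

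Decision trees branch on constraints $x_i\le t$. The depth of a tree is the largest number of constraints on a path. We let $N(x)$ be the leaf reached by $x$, and $V(N)$ the set of features tested on the path to $N$.

**Definition 1.** A function $g$ is *monotone* if $g(x)\le g(x')$ whenever $x\le x'$ coordinatewise. A tree is monotone if the function it computes is monotone.

**Definition 2.** A *lower orthant* is a set $I_1\times\dots\times I_d$ in which each $I_i\subseteq\mathcal X_i$ is closed downward.

If $g$ is a monotone tree with $S$ leaves, then $g^{-1}(0)$ is a union of at most $S$ lower orthants, namely the downward closures of its low-risk leaves.

**Definition 3.** An *exact greedy tree* of depth $D$ splits each node $N$ at depth less than $D$ by a constraint that maximizes the Gini gain
$$2\,\mathrm{Var}\big(\mathbb E[f\mid \mathbb I[x_i\le t]]\big),$$
computed under $\mathcal P$ conditioned on $N$. Ties are broken arbitrarily, and a node may remain a leaf if all gains are zero. Each leaf takes its majority label.

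**Definition 4.** The inputs are *standard* if $\mathcal P$ is uniform on $\{0,1\}^d$ or is the standard Gaussian on $\mathbb R^d$. Feature $i$ is *present* if $x_i>0$, and *absent* otherwise.

## 3. A Blackbox with No Small Monotone Interpretation

Our blackbox has a few common features and many blocks of specific features. The common features determine which blocks matter. Almost always only a few blocks matter, so a small tree can check them. On the rare inputs with nearly all common features present, the tree can answer "low risk" without checking, and it is nearly always right. Monotonicity forbids this shortcut.

**Parameters.** Fix $\gamma\in(0,1/4)$ and a large integer $k$. Set
$$r=\lceil\gamma k\rceil,\quad n=\lfloor\gamma^2k/2\rfloor,\quad M=2^n,\quad m=k-r+n,\quad L=\lceil 2/\gamma^2\rceil,\quad p=2^{-k}.$$
An input $x=(z,y)$ consists of $k$ common features $z$, and $M$ blocks of $m$ features each, which form $y$. The inputs are standard. Since $m\le k$, we have $d=k+Mm\le 2kM$ and $k=\Theta(\log d)$.

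The probability that some block is entirely present is at most
$$\beta:=M2^{-m}=2^{r-k}\le 1/M,$$
where the inequality holds for large $k$.

**Keys.** There are sets $K_1,\dots,K_M\subseteq[k]$ of size $r$ such that
$$\text{every } Z\subseteq[k] \text{ with } |Z|\le(1-\gamma)k \text{ contains } K_b \text{ for fewer than } L \text{ indices } b. \tag{1}$$
To see this, choose the sets independently and uniformly. A fixed $Z$ contains $K_b$ with probability at most $(1-\gamma)^r<2^{-\gamma^2k}$. By a union bound, (1) fails with probability less than $2^kM^L2^{-\gamma^2kL}\le1$.

**The blackbox.** Let $E_b$ be the event that all common features in $K_b$ and all features in block $b$ are present. Define $f=1$ exactly on $E_1\cup\dots\cup E_M$. Then $f$ is monotone and $\Pr[E_b]=2^{-r-m}=p/M$. Given $E_b$, another block is entirely present with probability at most $\beta$. Hence
$$(1-\beta)p\le\Pr[f=1]\le p. \tag{2}$$

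**A small tree.** The tree $T$ first determines the set $Z$ of common features that are present. If $|Z|>(1-\gamma)k$, it outputs 0. Otherwise it reads the blocks $b$ with $K_b\subseteq Z$ and outputs $f(x)$. By (1), its depth is at most $Lk$. It errs only if $|Z|>(1-\gamma)k$ and some block is entirely present. With $h$ the binary entropy function,
$$\mathrm{err}(T)\le 2^{-(1-h(\gamma))k}\beta\le 2p^{\,2-h(\gamma)-\gamma}. \tag{3}$$

## 4. Theoretical Guarantees

### 4.1. Lower Bound

**Theorem 1 (Lower Bound).** *For every $\eta\in(0,1)$, there is a constant $c$ such that the following holds for infinitely many $d$ under standard inputs. There are a monotone blackbox $f$ and a number $p=d^{-\Theta(1)}$ such that $\Pr[f=1]=(1-o(1))p$, and:*

*(a) Some tree of depth at most $c\ln d$ has error at most $p^{2-\eta}$.*

*(b) Every exact greedy tree of depth at least $c\ln^3d$ has error at most $p^{2-\eta}$.*

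*(c) If $g^{-1}(0)$ is a union of at most $S\ge1$ lower orthants, and in particular if $g$ is a monotone tree with $S$ leaves, then*
$$\mathrm{err}(g)\ge p\left(1-\frac{c\,\ln(S+1)\ln d}{d}\right).$$

*Proof of Theorem 1.* Use the blackbox of §3 with $h(\gamma)+\gamma<\eta$. The estimate of $\Pr[f=1]$ is (2). For large $k$, (3) gives $\mathrm{err}(T)\le p^{2-\eta}/5$, which proves (a). Part (b) then follows from Lemma 3 in Appendix A.

For (c), draw the following three objects independently:

- $z^+$ from the law of $z$ conditioned on all common features being present;
- $y$ from its unconditioned law;
- $b$ uniformly from $[M]$.

Form $y^b$ from $y$ by redrawing each absent feature of block $b$, conditioned on being present. Form $z^b$ from $z^+$ by selecting each feature outside $K_b$ independently with probability $1/2$ and redrawing it, conditioned on being absent. Then $z^b\le z^+$. Given $b$, the input $(z^b,y^b)$ has law $\mathcal P\mid E_b$.

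List the orthants as $O_1,\dots,O_S$. Let $\pi_l$ be the probability that $O_l$ is the first one containing $(z^+,y)$. Fix $l$ with $\pi_l>0$, and let $\lambda_i$ be the probability that the feature $y_i$ falls outside its factor of $O_l$. Since $\pi_l\le\prod_i(1-\lambda_i)$, we have $\sum_i\lambda_i\le\ln(1/\pi_l)$.

Now fix any $(z^+,y)\in O_l$. Because $z^b\le z^+$, the point $(z^b,y^b)$ leaves $O_l$ only if a redrawn feature of $y$ falls outside its factor. Each feature is redrawn with probability at most $1/M$, and then falls outside with probability at most $2\lambda_i$. Therefore
$$\Pr[g(z^+,y)=0,\ g(z^b,y^b)=1]\le\frac2M\sum_l\pi_l\ln\frac1{\pi_l}\le\frac{2\ln(S+1)}M,$$
where the last step bounds the entropy of a distribution on $S+1$ points. It follows that
$$\Pr[g(z^+,y)=1]+\Pr[g(z^b,y^b)=0]\ge1-\frac{2\ln(S+1)}M. \tag{4}$$

All common features are present with probability $p$, and given this event, $f=1$ with probability at most $\beta$. Hence
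$$\Pr[g=1,\ f=0]\ge p\big(\Pr[g(z^+,y)=1]-\beta\big).$$
The events "$E_b$ holds and no other block is entirely present" are disjoint for different $b$. Hence
$$\Pr[g=0,\ f=1]\ge\sum_{b=1}^M\frac pM\big(\Pr[g=0\mid E_b]-\beta\big)=p\big(\Pr[g(z^b,y^b)=0]-\beta\big).$$
Add the last two inequalities, and apply (4), $\beta\le1/M$, and $M\ge d/(2k)$. This proves (c). □

**Remark 1.** With binary features, the full tree has $2^d$ leaves and is both exact and monotone. So the size bound in (c) is optimal up to a factor of $\log d$ in the exponent. Also, the dual function $1-f(\mathbf 1-x)$ has a DNF of polynomial size with error at most $p^{2-\eta}$, while every monotone DNF with error at most $p/2$ has $\exp(\Omega(d/\log d))$ terms.

### 4.2. Upper Bound

In Theorem 1, the error of small monotone trees is nearly the square root of the error of small unconstrained trees. We now show that this is the largest gap that can force an exponential increase in depth.

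**Assumption 1.** The features are independent under $\mathcal P$, and $f$ is monotone.

The marginal distributions are arbitrary. We discuss dependent features in §5.

**Theorem 2 (Upper Bound).** *Suppose Assumption 1 holds. Let $T$ have depth at most $D$, where $D\ge2$, and error at most $\epsilon\in(0,1)$. Put $B=4D^2+2D\ln(1/\epsilon)+1$. For every integer $j\ge1$, there is a monotone tree $g$ with*
$$\mathrm{depth}(g)\le B^{18j}\,2^{8D/j}\qquad\text{and}\qquad\mathrm{err}(g)\le19\,B^{2j}\sqrt\epsilon.$$

**Corollary 1 (Square-Root Law).** *Consider blackboxes that satisfy Assumption 1 and have a tree of depth at most $D$ with error at most $\epsilon=2^{-\Theta(D)}$, as $D\to\infty$.*

*(i) Each has a monotone tree of depth $2^{O(\sqrt{D\log D})}$ with error at most $\epsilon^{1/2-o(1)}$.*

*(ii) For every $\eta\in(0,1/2]$, there is a sequence of such blackboxes for which every monotone tree with error at most $\epsilon^{1/2+\eta}$ has depth $2^{\Omega(D)}$ and $\exp(2^{\Omega(D)})$ leaves.*

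*Proof.* For (i), take $j=\lceil\sqrt{D/\log D}\,\rceil$ in Theorem 2, and note that $B=O(D^2)$. For (ii), take $D=\lceil c\ln d\rceil$ and $\epsilon=p^{2-\eta}$ in Theorem 1. Since $(2-\eta)(1/2+\eta)>1$, we have $\epsilon^{1/2+\eta}\le p/2$ for large $d$. Part (c) gives $\ln S=\Omega(d/\ln d)=2^{\Omega(D)}$, and the depth is at least $\log_2S$. □

### 4.3. Proof Overview of Theorem 2

The proof has two steps. First, we attach to each input a set of features and discard a small fraction of the inputs. Every remaining high-risk input will exceed every remaining low-risk input on a feature that is attached to both.

**Lemma 1.** *In the setting of Theorem 2, suppose that $\mathcal X$ is finite and that $\mathcal P$ has full support. There are a set $\mathcal G\subseteq\mathcal X$ and sets $W(x)\subseteq[d]$ such that:*

*(i) $\Pr[x\notin\mathcal G]\le18B^{2j}\sqrt\epsilon$.*

*(ii) $|W(x)|\le j^2D^{j+1}B^{2j}2^{2D/j}$ for every $x$.*

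*(iii) If $x,x'\in\mathcal G$, $T(x)=1$, and $T(x')=0$, then $x_v>x'_v$ for some $v\in W(x)\cap W(x')$.*

We prove this lemma in Appendix B. For a given pair $x,x'$, we grow a common set $C$ of features. We stop when a random high-risk leaf consistent with $x_C$ and a random low-risk leaf consistent with $x'_C$, drawn from suitable families, usually test disjoint features outside $C$. If $x_C\le x'_C$, independence then produces violations of monotonicity whose probability is about the product of the weights of the two families. This product is the source of the square root.

Second, we turn these sets into a tree that is monotone on all inputs, including the discarded ones.

**Lemma 2.** *Let $\mathcal A,\mathcal A'$ be families of subsets of a finite set $\Omega$. Suppose that every member has size at most $w$, where $w\ge1$, and that every member of $\mathcal A$ intersects every member of $\mathcal A'$. Then there is a monotone $G:\{0,1\}^\Omega\to\{0,1\}$, computed by a decision tree of depth at most $16w^4$, such that:*

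- *$G(\xi)=1$ if $\xi$ is identically 1 on a member of $\mathcal A$;*
- *$G(\xi)=0$ if $\xi$ is identically 0 on a member of $\mathcal A'$.*

*Proof of Lemma 2.* If either family is empty, take $G$ constant. Otherwise, let $\Delta$ and $\Delta'$ be the convex hulls of the indicator vectors of the members of $\mathcal A$ and $\mathcal A'$. Put $\kappa=1/(2w)$ and $t_+=\max\{t,0\}$. For $\mu\in\Delta$ and $\nu\in\Delta'$, define
$$\Psi_\xi(\mu,\nu)=\sum_{v:\,\xi_v=1}\mu_v(\nu_v-\kappa)_+\;-\sum_{v:\,\xi_v=0}\nu_v(\mu_v-\kappa)_+ .$$
This function is continuous, concave in $\mu$, and convex in $\nu$, on compact convex sets. By the minimax theorem (Sion 1958), it has a saddle point. Let $\Phi(\xi)=\max_\mu\min_\nu\Psi_\xi(\mu,\nu)$ be its value, and set $G(\xi)=\mathbb I[\Phi(\xi)>0]$.

Changing $\xi_v$ from 0 to 1 replaces a nonpositive term by a nonnegative one, so $G$ is monotone.

Suppose that $\xi$ is identically 1 on $A\in\mathcal A$, and take $\mu=\mathbf 1_A$. The second sum vanishes. Every $\nu\in\Delta'$ satisfies $\sum_{v\in A}\nu_v\ge1$, so $\Phi(\xi)\ge1-w\kappa=1/2$. Symmetrically, $\Phi(\xi)\le-1/2$ if $\xi$ is identically 0 on a member of $\mathcal A'$.

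To bound the depth, fix any $\xi$ and a saddle point $(\mu^*,\nu^*)$ of $\Psi_\xi$. The set
$$I=\{v:\mu^*_v\ge\kappa\text{ or }\nu^*_v\ge\kappa\}$$
has size at most $2w/\kappa=4w^2$. Near $(\mu^*,\nu^*)$, the term of any $v\notin I$ is zero for either value of $\xi_v$. Thus, if $\xi'$ agrees with $\xi$ on $I$, then $\Psi_{\xi'}=\Psi_\xi$ near that point.

A local maximum of a concave function is global, and so is a local minimum of a convex function. Hence $(\mu^*,\nu^*)$ is also a saddle point of $\Psi_{\xi'}$, and $G(\xi')=G(\xi)$. So every input of $G$ has a certificate of size at most $4w^2$, meaning a set of coordinates whose values determine $G$. A total Boolean function in which every input has a certificate of size at most $s$ has a decision tree of depth at most $s^2$ (see Buhrman and de Wolf 2002). □

### 4.4. Proof of Theorem 2

***Reducing to a finite grid.*** The thresholds of $T$ cut each feature into at most $2^D$ intervals. Merge intervals of probability zero into neighboring ones, and number the remaining intervals in increasing order, starting from 0. Let $\ell(x)$ be the vector of interval numbers. It has a product distribution with full support on a finite grid. Almost surely, $T$ agrees with a tree of the same depth applied to $\ell(x)$.

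The function $\bar f(\ell)=\Pr[f=1\mid\ell(x)=\ell]$ is monotone. Indeed, by independence, the conditional laws for $\ell\le\ell'$ can be coupled so that $x\le x'$. If $\tau$ is uniform on $(0,1)$, then
$$\mathbb E_\tau\Pr\big[T\ne\mathbb I[\bar f>\tau]\big]=\mathbb E|T-\bar f|=\mathrm{err}(T).$$
So $T$ is within $\epsilon$ of a monotone Boolean function on the grid. Apply Lemma 1 to that function to obtain $\mathcal G$ and $W$.

***Forming the certificates.*** Let $\Omega=[d]\times\{0,\dots,2^D\}$ and $\xi_{v,t}(x)=\mathbb I[\ell_v(x)\ge t]$. For each $\ell\in\mathcal G$ with $T(\ell)=1$, place in $\mathcal A$ the set
$$\big\{(v,\,2^i\lfloor\ell_v/2^i\rfloor):v\in W(\ell),\ 0\le i<D\big\}.$$
For each $\ell'\in\mathcal G$ with $T(\ell')=0$, place in $\mathcal A'$ the set
$$\big\{(v,\,2^i\lfloor\ell'_v/2^i\rfloor+2^i):v\in W(\ell'),\ 0\le i<D\big\}.$$
The vector $\xi(x)$ is identically 1 on the first set when $\ell(x)=\ell$. It is identically 0 on the second set when $\ell(x)=\ell'$.

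By Lemma 1(iii), we have $\ell_v>\ell'_v$ for some $v\in W(\ell)\cap W(\ell')$. If $i$ is the highest binary position in which these two numbers differ, then $\lfloor\ell_v/2^i\rfloor=\lfloor\ell'_v/2^i\rfloor+1$. So the two sets intersect.

***Bounding the depth and error.*** Apply Lemma 2 with $w=j^2D^{j+2}B^{2j}2^{2D/j}$, and let $g(x)=G(\xi(x))$. Each $\xi_{v,t}$ is nondecreasing in $x$ and is decided by at most one constraint. Thus $g$ is a monotone tree of depth at most $16w^4$. Since $j^2\le B^j$ and $D^{j+2}\le(\sqrt B/2)^{3j}$, we have $16w^4\le B^{18j}2^{8D/j}$.

Finally, $g=T$ almost surely on the event $\ell(x)\in\mathcal G$. Hence $\mathrm{err}(g)\le\epsilon+18B^{2j}\sqrt\epsilon\le19B^{2j}\sqrt\epsilon$. □

## 5. Discussion

**Reading an extracted tree.** For the blackbox of Theorem 1, consider an exact greedy tree whose depth is at least $c\ln^3d$ and is $o(d/\log d)$. Its precision and recall tend to one. For large $d$, part (c) shows that it still contains a pair of inputs on which adding risk factors lowers the prediction. The same is true of every tree of that depth and error. High fidelity alone therefore cannot establish that such a pair reflects the blackbox, and a direct check like the one BBK performed is needed.

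**Dependent features.** BBK sample from mixtures of axis-aligned Gaussians. Theorem 1 applies with a single component. Theorem 2 does not extend even to two components, because a feature that the blackbox ignores can then act as a proxy with the wrong sign.

**Proposition 1.** *For every $\epsilon\in(0,1/2)$ and $d\ge2$, there are a mixture of two Gaussians with identity covariance and a monotone linear classifier $f$ with the following properties. A tree of depth one has error at most $\epsilon$. Every monotone tree of depth $D$ has error at least $1/2-\epsilon-\sqrt{D\ln(2/\epsilon)/(d-1)}$.*

The proof is in Appendix C.

## 6. Conclusion

Under independent features, keeping an interpretation monotone can increase its size exponentially. For errors that are exponentially small in the depth, giving up about a square root in error is necessary and sufficient to rule out an exponential increase in depth.

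Our example has a rare high-risk class, and our upper bound proves existence without giving an efficient algorithm. We have determined the critical exponent of the error, but we do not know whether the depth $2^{O(\sqrt{D\log D})}$ is optimal at that exponent.

## References

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28, 2015.

B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *CRYPTO*, 2009.

H. Bastani, O. Bastani, and C. Kim. Interpreting predictive models for human-in-the-loop analytics. Working paper.

A. Ben-David. Monotonicity maintenance in information-theoretic machine learning algorithms. *Machine Learning*, 19, 1995.

E. Blais, J. Håstad, R. A. Servedio, and L.-Y. Tan. On DNF approximators for monotone Boolean functions. In *ICALP*, pages 235–246, 2014.

G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. *arXiv:2006.00743*, 2020.

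H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 2002.

Y. Filmus and D. Minzer. On the proof of Friedgut's DNF conjecture. *arXiv:2611.40054*, 2026.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58, 1999.

C. Liu and B. Meng. Bounded relative boundary implies narrow DNF approximation. *arXiv:2609.00240*, 2026.

R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

R. Potharst and A. J. Feelders. Classification trees for problems with monotonicity constraints. *SIGKDD Explorations*, 4, 2002.

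W. V. Quine. Two theorems about truth functions. *Boletín de la Sociedad Matemática Mexicana*, 10, 1954.

D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

C. Smyth. Reimer's inequality and Tardos' conjecture. In *STOC*, 2002.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

Y. Zhou, Z. Zhou, and G. Hooker. Approximation trees: statistical stability in model distillation. *arXiv:1808.07573*, 2018.

## Appendix

## A. Proofs for Theorem 1

We use the two-function inequality of O'Donnell et al. (2005). Let $F,T$ be $\{0,1\}$-valued functions of independent fair bits $b_1,b_2,\dots$, where $T$ is a decision tree that reads $b_i$ with probability $\delta_i$. Then
$$\mathrm{Cov}(F,T)\le\tfrac14\sum_i\delta_i\Pr[\text{flipping }b_i\text{ changes }F].$$
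For monotone $F$, the last probability equals $4\,\mathrm{Cov}(F,b_i)$. So if $T$ has depth at most $D$, then
$$\mathrm{Cov}(F,T)\le D\max_i\mathrm{Cov}(F,b_i). \tag{5}$$

**Lemma 3.** *Let the inputs be standard, and let $b_i=\mathbb I[x_i>0]$. Suppose that $f$ is a monotone function of these bits, and that a tree $T$ of depth at most $D$ on these bits has error at most $\epsilon\in(0,1)$. Then every exact greedy tree of depth $D'\ge24D^2\ln(1/\epsilon)$ has error at most $5\epsilon$.*

*Proof of Lemma 3.* For a node $N$ of the greedy tree, let
$$u_N=\Pr[f=1\mid N],\qquad v_N=u_N(1-u_N),\qquad e_N=\Pr[T\ne f\mid N].$$
Call $N$ *settled* if $e_N\ge v_N/2$. Conditional on a settled node, the greedy tree has error at most $\min\{u_N,1-u_N\}\le2v_N\le4e_N$. The first settled nodes on the paths of the tree have disjoint regions. So inputs that pass through a settled node contribute at most $4\epsilon$ to the error.

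Consider an unsettled node whose region is obtained by fixing some of the bits, and drop the subscript $N$. Under the conditional law,
$$\mathrm{Cov}(f,T)=v+\mathbb E[(f-u)(T-f)]\ge v-e>v/2.$$
By (5), some bit has covariance at least $v/(2D)>0$ with $f$.

The gain of splitting on an unfixed bit $b_i$ is $8\,\mathrm{Cov}(f,b_i)^2$. Since $\mathbb E[f\mid x_i]$ is a function of $b_i$, any other partition of feature $i$ by a threshold has strictly smaller gain whenever this gain is positive, and zero gain otherwise. Thus the greedy tree splits on a bit of largest covariance. Its two children are equally likely, have means $u\pm\delta$ with $\delta\ge v/D$, and are again obtained by fixing bits.

Let $\varphi(t)=\sqrt{t(1-t)}$, so that $\varphi''=-1/(4\varphi^3)$. For $|t-u|\le v/D$, we have $\varphi(t)^2\le2v$. By concavity and Taylor's theorem,
$$\frac{\varphi(u+\delta)+\varphi(u-\delta)}2\le\sqrt v-\frac{(v/D)^2}{8(2v)^{3/2}}\le\Big(1-\frac1{24D^2}\Big)\sqrt v.$$
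By induction, the sum of $\Pr[N]\sqrt{v_N}$ over depth-$D'$ nodes with no settled ancestor is at most $(1-1/(24D^2))^{D'}\le\epsilon$. Since $\min\{u_N,1-u_N\}\le\sqrt{v_N}$, these leaves contribute at most $\epsilon$ to the error. □

## B. Proofs for Theorem 2

This appendix proves Lemma 1. Throughout, put
$$q=2^{D/j},\qquad\theta=\sqrt\epsilon,\qquad\alpha=1/(4D).$$
For a sequence $\sigma$ of features, $\sigma v$ denotes $\sigma$ with $v$ appended. We write $\sigma\subseteq U$ if every entry of $\sigma$ lies in $U$.

### B.1. Closures

**Lemma 4.** *Suppose that each leaf $N$ of $T$ is assigned a set $U(N)$ of at most $u$ features. Then each sequence $\sigma$ can be assigned a set $\mathrm{cl}(\sigma)$ of features such that:*

*(i) $\mathrm{cl}(\sigma)\subseteq\mathrm{cl}(\sigma v)$ and $|\mathrm{cl}(\sigma)|\le(|\sigma|+1)uq$.*

*(ii) Call $\sigma=(v_1,\dots,v_s)$ fresh if $v_i\notin\mathrm{cl}(v_1,\dots,v_{i-1})$ for every $i$. If $\sigma$ is fresh and $\sigma\subseteq U(N)$ for some leaf $N$, then $s<j$.*

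*Proof of Lemma 4.* Let $\mathcal N(\sigma)$ be the set of leaves $N$ with $\sigma\subseteq U(N)$. Call $v$ *frequent for* $\sigma$ if $\mathcal N(\sigma)\ne\emptyset$ and $|\mathcal N(\sigma v)|\ge|\mathcal N(\sigma)|/q$. By double counting, at most $uq$ features are frequent for $\sigma$.

Let $\mathrm{cl}(\sigma)$ consist of the features that are frequent for some prefix of $\sigma$, including the empty prefix and $\sigma$ itself. This gives (i). For (ii), each entry of $\sigma$ shrinks $\mathcal N$ by a factor of more than $q$. So if $s\ge1$, then $1\le|\mathcal N(\sigma)|<2^D/q^s=q^{j-s}$, which gives $s<j$. □

We apply Lemma 4 twice. First take $U(N)=V(N)$, and call the resulting closure $\Gamma$. Define
$$V^+(N)=\bigcup\{\Gamma(\sigma):\sigma\subseteq V(N),\ |\sigma|<j\}.$$
There are at most $D^j$ such sequences, so $|V^+(N)|\le jD^{j+1}q$.

Next take $U(N)=V^+(N)$, and call the resulting closure $C$. Then
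$$|C(\rho)|\le j^2D^{j+1}q^2\qquad\text{whenever }|\rho|<j. \tag{6}$$
Neither closure depends on an input.

### B.2. States and Typical Inputs

A *state* is a pair $(\rho,\sigma)$ of sequences, each of length less than $j$. Fix a label $y\in\{0,1\}$, an input $x$, and a state $(\rho,\sigma)$. Give each leaf $N$ the weight $\Pr[N\mid x_{C(\rho)}]$. This is the probability of reaching $N$ when the features in $C(\rho)$ are held at their values in $x$ and the others are redrawn. Now run the following procedure.

1. Let $\mathcal L$ be the family of leaves $N$ with label $y$ and $\sigma\subseteq V(N)$. Let $R=\emptyset$.
2. Call a feature *heavy* if the leaves of the current family $\mathcal L$ that test it carry more than an $\alpha$ fraction of the weight of $\mathcal L$. While $\mathcal L$ has weight at least $\theta$ and some feature outside $\Gamma(\sigma)$ is heavy, add the first such feature to $R$ and delete from $\mathcal L$ every leaf that tests it.
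3. Let $a$ be the final weight of $\mathcal L$. If $a\ge\theta$, let $H$ be the set of heavy features outside $C(\rho)$. Otherwise, let $H=\emptyset$.

For a fixed label and state, the outputs $\mathcal L,R,a,H$ depend on $x$ only through $x_{C(\rho)}$. The stopping rule gives
$$H\subseteq\Gamma(\sigma)\setminus C(\rho). \tag{7}$$
Each deletion multiplies the weight by less than $1-\alpha$, so $|R|\le1+\alpha^{-1}\ln(1/\theta)$. Each leaf tests at most $D$ features, so $|H|\le D/\alpha$. Together, these give $|R|+|H|\le B$.

The *successors* of $(\rho,\sigma)$ are $(\rho,\sigma v)$ for $v\in R$, and $(\rho v,\sigma)$ for $v\in H$, whenever these pairs are states. A state is *$y$-reachable from $x$* if it is obtained from the pair of empty sequences by repeatedly taking successors. We record two facts.

- At most $\sum_{i=0}^{2j-2}B^i\le B^{2j}$ states are $y$-reachable from $x$.
- Whether $(\rho,\sigma)$ is $y$-reachable from $x$ depends only on $x_{C(\rho)}$. Indeed, every earlier state uses a prefix $\rho'$ of $\rho$, and $C(\rho')\subseteq C(\rho)$.

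For each state, let $e=\Pr[T\ne f\mid x_{C(\rho)}]$.

**Definition 5.** An input $x$ with $T(x)=y$ is *typical* if every state that is $y$-reachable from $x$ and has $N(x)\in\mathcal L$ satisfies
$$a\ge\theta\qquad\text{and}\qquad e\le\theta a/8. \tag{8}$$

### B.3. Proof of Main Lemma

Let $\mathcal G$ be the set of typical inputs. Let $W(x)$ be the union of the sets $C(\rho)$ over all states $(\rho,\sigma)$ that are $T(x)$-reachable from $x$. Part (ii) of Lemma 1 follows from (6) and the bound on the number of reachable states.

***Step 1: Proving (i).*** Fix a label $y$ and a state $s=(\rho,\sigma)$. Let $F_s$ be the event that $s$ is $y$-reachable from the random input $x$. The event $F_s$, the family $\mathcal L$, and the numbers $a,e$ are determined by $x_{C(\rho)}$. Given these coordinates, $N(x)\in\mathcal L$ has probability $a$. If (8) fails, then $a\le\theta+8e/\theta$. Therefore
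$$\begin{aligned}
\Pr[F_s,\ N(x)\in\mathcal L,\ (8)\text{ fails}]
&\le\mathbb E\big[\mathbb I[F_s]\,(\theta+8e/\theta)\big]\\
&=\theta\Pr[F_s]+\frac8\theta\Pr[F_s,\ T(x)\ne f(x)].
\end{aligned}$$
Each input belongs to at most $B^{2j}$ of the events $F_s$. Summing over states and over both labels gives
$$\Pr[x\notin\mathcal G]\le2B^{2j}(\theta+8\epsilon/\theta)=18B^{2j}\sqrt\epsilon.$$

***Step 2: Finding a common set.*** Let $x,x'$ be typical, with $T(x)=1$ and $T(x')=0$. Consider triples $(\rho,\sigma,\sigma')$ with the following properties:

- $(\rho,\sigma)$ is 1-reachable from $x$, and $(\rho,\sigma')$ is 0-reachable from $x'$.
- $\sigma\subseteq V(N(x))$ and $\sigma'\subseteq V(N(x'))$, and both sequences are fresh for $\Gamma$.
- $\rho\subseteq V^+(N(x))$, and $\rho$ is fresh for $C$.

The triple of empty sequences qualifies. Choose a triple of largest total length. Let $\mathcal L,R,a,H,e$ be the quantities for $x$ at $(\rho,\sigma)$, and use primes for those of $x'$ at $(\rho,\sigma')$.

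We claim that $N(x)\in\mathcal L$. This leaf belongs to the initial family of the procedure. If it was deleted, then it tests some $v\in R$, and $v\notin\Gamma(\sigma)$. Then $\sigma v$ is fresh and lies in $V(N(x))$, so it has length less than $j$ by Lemma 4. The triple $(\rho,\sigma v,\sigma')$ would qualify, contradicting maximality. The same argument gives $N(x')\in\mathcal L'$. By typicality, (8) holds for both $(a,e)$ and $(a',e')$.

We also claim that $H\cap H'=\emptyset$. Suppose that $v$ lies in both sets. By (7), we have $v\in\Gamma(\sigma)\subseteq V^+(N(x))$ and $v\notin C(\rho)$. Then $\rho v$ is fresh for $C$ and lies in $V^+(N(x))$, so it has length less than $j$. The triple $(\rho v,\sigma,\sigma')$ would qualify, again contradicting maximality.

***Step 3: Proving (iii).*** Write $C=C(\rho)$, so that $C\subseteq W(x)\cap W(x')$. Draw leaves $N\in\mathcal L$ and $N'\in\mathcal L'$ independently, with probabilities proportional to their respective weights. Let $\mu_v=\Pr[v\in V(N)]$ and $\nu_v=\Pr[v\in V(N')]$.

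Since $H\cap H'=\emptyset$, we have $\min\{\mu_v,\nu_v\}\le\alpha$ for every $v\notin C$. The probability that $N$ and $N'$ test a common feature outside $C$ is therefore at most
$$\sum_{v\notin C}\mu_v\nu_v\le\alpha\sum_v(\mu_v+\nu_v)\le2\alpha D=\tfrac12. \tag{9}$$

Draw one vector $\omega$ from the marginal of $\mathcal P$ outside $C$, and set $u=(x_C,\omega)$ and $u'=(x'_C,\omega)$. If two leaves $N,N'$ test no common feature outside $C$, then the events $N(u)=N$ and $N(u')=N'$ are independent. Different pairs of leaves give disjoint joint events. Summing over these pairs in $\mathcal L\times\mathcal L'$ and using (9), we get
$$\Pr[T(u)=1,\ T(u')=0]\ge aa'/2.$$

Suppose that $x_C\le x'_C$. Then $u\le u'$, so $f(u)\le f(u')$. On the event above, $T$ must therefore disagree with $f$ at $u$ or at $u'$. By (8),
$$\frac{aa'}2\le e+e'\le\frac{\theta(a+a')}8\le\frac{aa'}4.$$
This is impossible, because $a,a'\ge\theta>0$. Hence $x_v>x'_v$ for some $v\in C$. □

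## C. Proof of Proposition 1

Let $a=\sqrt{2\ln(2/\epsilon)}$, $\tau=a/\sqrt{d-1}$, and $\mu=(-a,\tau,\dots,\tau)$. Let $\mathcal P$ be the equal mixture of $\mathcal P_\pm=\mathcal N(\pm\mu,I)$. Define
$$f=\mathbb I[x_2+\dots+x_d>0],\qquad T=\mathbb I[x_1\le0].$$
Each of $f$ and $T$ differs from the indicator of the component $\mathcal P_+$ with probability at most $e^{-a^2/2}=\epsilon/2$. So $\mathrm{err}(T)\le\epsilon$.

Let $g$ be a monotone tree of depth $D$, and let $\mathcal Q=\mathcal N((a,\tau,\dots,\tau),I)$. By monotonicity, $\mathcal P_+[g=1]\le\mathcal Q[g=1]$.

Run $g$, revealing the full value of each feature when it is first tested. Between $\mathcal Q$ and $\mathcal P_-$, each revealed feature contributes at most $2\tau^2$ to the relative entropy. The chain rule and Pinsker's inequality give $\mathcal Q[g=1]-\mathcal P_-[g=1]\le\tau\sqrt D$. Therefore
$$\mathrm{err}(g)\ge\frac{\mathcal P_+[g=0]+\mathcal P_-[g=1]}2-\frac\epsilon2\ge\frac12-\frac{\tau\sqrt D}2-\frac\epsilon2,$$
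which implies the stated bound. □
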